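\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\paragraph{Proof}}{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Cube root asymptotics of the Self Organizing Map distortion for almost every density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\begin{abstract}
Rynkiewicz proved that the maps which almost minimize the empirical distortion of a Self Organizing Map are strongly consistent when the observations have a bounded density on a cube. We obtain a rate and a limit law. Suppose that the neighborhood matrix is invertible, as it is for every Gaussian neighborhood. Then for almost every bounded density, in the sense of prevalence, the distance to the optimal maps is $O_P(n^{-1/3})$ and the excess distortion is $O_P(n^{-2/3})$. Near each optimal map, the rescaled error converges in law to the minimizer of a Gaussian process with quadratic drift. We assume no smoothness of the density and no condition on a Hessian, and the constraints on the centroids may be active. The exponents are sharp, and ``almost every'' cannot be replaced by ``every'', whatever the estimator.
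\end{abstract}
\hrule
\paragraph*{keywords} Self Organizing Map, distortion measure, cube root asymptotics, prevalence, epi-convergence, empirical processes, lower bounds.

\section{Introduction}

The distortion of a Kohonen map \cite{Kohonen} charges an observation for its distance to the nearest centroid and to the grid neighbors of that centroid. Without neighbors it is the $k$-means criterion, for which Pollard proved strong consistency \cite{Pollard81} and, assuming a positive definite Hessian, asymptotic normality at rate $n^{-1/2}$ \cite{Pollard82}. With neighbors, the empirical distortion jumps when an observation changes cell. Rynkiewicz \cite{Ryn,Ryn2} showed that its almost minimizers are nevertheless strongly consistent, for a bounded density on $[0,1]^d$ and centroids at mutual distance at least $\delta$. We know of no rate or limit law for these maps in the literature.

General theory gives two kinds of answer. Uniform bounds on the empirical process apply to discontinuous criteria (see for instance Nguyen et al.\ \cite{Nguyen}). Here they give an excess distortion of order $n^{-1/2}$, and by themselves no rate for the centroids. Faster rates rest on assumptions about the unknown minimizer. The cube root theorem of Kim and Pollard \cite{KP}, applied to split points of trees by B\"uhlmann and Yu \cite{BY}, requires an interior optimum, a nonsingular Hessian and a limiting covariance. The recent bounds of Zekhnini et al.\ \cite{ZEI} require quadratic growth and a continuous loss. The hypotheses of \cite{Ryn} provide none of this: the theoretical distortion need not be differentiable, and its minimum may lie on the boundary of a nonconvex set.

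In this paper we keep the hypotheses of \cite{Ryn}, add that the neighborhood matrix is invertible, and discard a negligible set of densities. First we prove that the second order structure needed for asymptotics is then automatic (Theorem \ref{generic}). It gives the rates $n^{-1/3}$ for the centroids and $n^{-2/3}$ for the distortion, with exponential tails and an almost sure version (Theorem \ref{rate}). Next we find the limit law (Theorem \ref{limit}) and show that the exponents cannot be improved (Theorem \ref{lower}). Last, we compute the limit for the string with three centroids studied in \cite{Ryn}, and show on this example that every estimator has exceptional densities (Proposition \ref{bad}).

\section{Distortion measure and regular densities}

The observations $\omega_1,\omega_2,\dots$ are i.i.d.\ with law $P$, and $P_n$ is the empirical measure of the first $n$. Except in Proposition \ref{all}, $P$ has a bounded density $f$ on $K=[0,1]^d$. Densities and their perturbations are extended by zero outside $K$. A point $z$ is a Lebesgue point of $f$ if, for some number $a$, the mean of $|f-a|$ over the ball $B(z,r)$ tends to $0$ with $r$. We use a Borel version of $f$ for which $a=f(z)$ at all such points. Norms are Euclidean, and $c,C$ are positive constants independent of $n$.

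\begin{definition}
The units form a finite set $I\subset\mathbb Z^e$, $|I|\ge2$, ordered lexicographically. The neighborhood function $\Lambda:I-I\to[0,1]$ is even and $\Lambda(0)=1$. The neighborhood matrix is $L=(\Lambda(i-j))_{i,j\in I}$. A map is a point $x=(x_i)\in(\R^d)^I$, and $C_i(x)$ is the Voronoi cell of $x_i$, ties going to the smallest index. Put
\[
q_i(x,\omega)=\frac12\sum_{j\in I}\Lambda(i-j)\|x_j-\omega\|^2,\qquad
g_x(\omega)=\sum_{i\in I}\one_{C_i(x)}(\omega)\,q_i(x,\omega).
\]
The empirical and theoretical distortions are $V_n(x)=P_ng_x$ and $V(x)=Pg_x$. For a bounded function $\phi$ on $K$ we write $V_\phi(x)=\int g_x\phi$, so that $V=V_f$.
\end{definition}

For a Gaussian neighborhood $L$ is positive definite, on every grid. For a string of $N$ units with $\Lambda(k)=\one_{|k|\le1}$, its eigenvalues are $1+2\cos\frac{\pi j}{N+1}$, $1\le j\le N$, so it is invertible unless $3$ divides $N+1$.

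\begin{definition}
Fix $\delta>0$ and a nonempty compact subset $D$ of
\[
D_I^\delta=\{x\in K^I:\ \|x_i-x_j\|\ge\delta\text{ for }i\ne j\};
\]
the case of \cite{Ryn} is $D=D_I^\delta$. Let $V^*=\inf_DV$, $V_\phi^*=\inf_DV_\phi$ and $\bar\chi=\arg\min_DV$. Given positive numbers $\beta(n)\to\infty$, the almost minimizers and their largest excess distortion are
\[
\bar\chi_n^\beta=\Big\{x\in D:V_n(x)<\inf_DV_n+\frac1{\beta(n)}\Big\},\qquad
\mathcal E_n=\sup_{x\in\bar\chi_n^\beta}V(x)-V^*.
\]
\end{definition}

\begin{definition}
Let $x$ have distinct centroids and let $i\ne k$. The bisector of $x_i$ and $x_k$ is the hyperplane $M_{ik}$, with normal $\nu_{ik}=(x_k-x_i)/\|x_k-x_i\|$ and surface measure $\sigma$ (the counting measure if $d=1$). The face $F_{ik}\subset M_{ik}$ is the set of points of $K$ for which both $x_i$ and $x_k$ are nearest centroids. For $z\in M_{ik}$ and $h\in(\R^d)^I$, put
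\[
J_{ik}(z)=q_i(x,z)-q_k(x,z),\qquad
\ell_{ik}(h,z)=\frac{\langle z-x_i,h_i\rangle-\langle z-x_k,h_k\rangle}{\|x_k-x_i\|}.
\]
\end{definition}

Thus $J_{ik}$ is the jump of $g_x$ across the face, and $\ell_{ik}$ is the normal velocity of the face when $x$ moves with velocity $h$.

\begin{definition}\label{regular}
The density $f$ is regular if $\bar\chi$ is finite and each $x^*\in\bar\chi$ has the following properties.
\begin{itemize}
\item[(R1)] $V(x)-V^*\ge c\|x-x^*\|^2$ for $x\in D$ near $x^*$.
\item[(R2)] Let $Q_\eps(h)=\eps^{-2}(V(x^*+\eps h)-V^*)$ if $x^*+\eps h\in D$, and $Q_\eps(h)=+\infty$ otherwise. There are a subspace $T$ of $(\R^d)^I$, possibly $\{0\}$, and a positive definite quadratic form $Q$ on $T$, extended by $+\infty$ outside $T$, such that $Q_\eps$ epi-converges to $Q$ as $\eps\downarrow0$. That is, $\liminf Q_\eps(h_\eps)\ge Q(h)$ whenever $h_\eps\to h$, and every $h\in T$ is the limit of some $h_\eps$ with $Q_\eps(h_\eps)\to Q(h)$.
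\item[(R3)] For each bisector $M_{ik}$ of $x^*$, either $\ell_{ik}$ vanishes on $T\times M_{ik}$, or $\sigma$-almost every point of $M_{ik}$ is a Lebesgue point of $f$.
\end{itemize}
\end{definition}

For example, a density continuous on $K$ is regular if all minimizers are interior to $D$ and $V$ has a positive definite Hessian at each of them. To say that regularity is the rule, we use the prevalence of Hunt, Sauer and Yorke \cite{HSY}, restricted to a convex set in the spirit of Anderson and Zame \cite{AZ}.

\begin{definition}\label{ae}
A property holds for almost every bounded density if there is a finite dimensional space $\mathcal W$ of $C^\infty$ functions, with compact support in $(0,1)^d$ and zero integral, such that for every bounded density $f$ the set
\[
\{w\in\mathcal W:\ f+w\text{ is a density without the property}\}
\]
has Lebesgue measure zero in $\mathcal W$.
\end{definition}

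In particular, for any bounded density $f$ and $0<\eta<1$, the density $(1-\eta)f+\eta+w$ has the property for almost all small $w\in\mathcal W$. It is as smooth, or as rough, as $f$.

\section{Rate of convergence of the almost minimum of distortion}

We begin with uniform bounds, then prove that almost every density is regular, and deduce the rate.

\subsection{Uniform bounds}

The subgraph $\{(\omega,s):s<g_x(\omega)\}$ is a fixed Boolean combination of sets defined by polynomial inequalities of degree at most two. Hence $\{g_x:x\in(\R^d)^I\}$ is a VC-subgraph class, and so is $\{g_x-g_{x^*}\}$ for fixed $x^*$ \cite[Lemmas 2.6.15, 2.6.17, 2.6.18]{VW}. Since $(x,\omega)\mapsto g_x(\omega)$ is Borel, suprema over Borel sets of maps are universally measurable. By \cite[Theorems 2.6.7, 2.4.3, 2.14.1]{VW}, a subclass indexed by such a set, with an integrable envelope $G$, satisfies the uniform strong law of large numbers, and
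\begin{equation}\label{maximal}
\E\sup_g|(P_n-P)g|\le C\sqrt{PG^2/n}.
\end{equation}
This standard argument already frees consistency from the density, the compact support and the separation of the centroids.

\begin{proposition}\label{all}
Let $P$ be any law on $\R^d$ with a finite second moment, and let $D$ be any nonempty bounded Borel set of maps. Almost surely $\mathcal E_n\to0$, and the points of $\bar\chi_n^\beta$ approach uniformly the set of limit points of minimizing sequences of $V$ on $D$. If $P$ has a fourth moment, then $\E\,\mathcal E_n\le Cn^{-1/2}+1/\beta(n)$.
\end{proposition}

\begin{proof}
An envelope is $C(1+\|\omega\|^2)$, and $\mathcal E_n\le2\sup_D|V_n-V|+1/\beta(n)$. When $\mathcal E_n\to0$, every sequence $x^n\in\bar\chi_n^\beta$ is a bounded minimizing sequence of $V$.
\end{proof}

We return to bounded densities and $D\subset D_I^\delta$. The next lemma is a form of \cite[Lemma 3.1]{Ryn}.

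\begin{lemma}\label{envelope}
Let $\dist(x,D_I^\delta)\le\delta/4$, and let $r>0$ range over a bounded interval. There is a function $G_{x,r}\le C$ on $K$ such that $|g_y-g_x|\le G_{x,r}$ whenever $\|y-x\|\le r$, and $\int_K(G_{x,r}+G_{x,r}^2)\le Cr$. The constant does not depend on $x$ or $r$. In particular $V_\phi$ is Lipschitz on $D$ for every bounded $\phi$.
\end{lemma}

\begin{proof}
The difference $\|\omega-x_i\|^2-\|\omega-x_k\|^2$ has absolute value $2\|x_i-x_k\|\dist(\omega,M_{ik})\ge\delta\dist(\omega,M_{ik})$. It changes by at most $Cr$ when $y$ replaces $x$. So a point at distance more than $Cr$ from all bisectors keeps its cell, and we may take $G_{x,r}=Cr+C\one\{\dist(\omega,\bigcup M_{ik})\le Cr\}$.
\end{proof}

\subsection{Regularity of almost every density}

We first consider linear perturbations of an arbitrary continuous function. The use of Alexandrov's theorem to obtain generic quadratic growth is known in optimization (see Bolte et al.\ \cite{BDL}), and part (c) below is an instance of the duality between second order epi-derivatives \cite[Chapter 13]{RW}.

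\begin{lemma}\label{tilt}
Let $F$ be continuous on a nonempty compact set $U\subset\R^p$ and equal to $+\infty$ elsewhere. For each $v\in\R^p$ choose a minimizer $x(v)$ of $F_v=F-\langle v,\cdot\rangle$. For almost every $v$ the minimizer is unique, and there is a symmetric positive semidefinite matrix $A$ such that:
\begin{itemize}
\item[(a)] $x(v+u)=x(v)+Au+o(\|u\|)$;
\item[(b)] $F_v(x)-\min F_v\ge c\|x-x(v)\|^2$ for all $x$, with $c=c(v)>0$;
\item[(c)] $\eps^{-2}(F_v(x(v)+\eps h)-\min F_v)$ epi-converges to the function $Q$ given by $Q(Au)=\frac12\langle Au,u\rangle$ on the range of $A$ and by $+\infty$ elsewhere.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\varphi(v)=-\min F_v$ is finite and convex, and each minimizer of $F_v$ belongs to $\partial\varphi(v)$. Alexandrov's theorem \cite[Theorem 14.25]{Villani} states that at almost every $v$ the function $\varphi$ is differentiable and has a second order expansion, with some matrix $A$, and that $\partial\varphi(v+u)=\nabla\varphi(v)+Au+o(\|u\|)$ at these points. This gives uniqueness and (a). Moreover, $F_{v+u}(x)\ge-\varphi(v+u)$ becomes
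\begin{equation}\label{fenchel}
F_v(x)-\min F_v\ge\langle u,x-x(v)\rangle-\tfrac12\langle Au,u\rangle+o(\|u\|^2).
\end{equation}
The remainder does not depend on $x$, and equality holds for $x=x(v+u)$.

As $U$ is bounded, the choice $u=\kappa(x-x(v))$ with a small fixed $\kappa>0$ gives (b). Next apply (\ref{fenchel}) to $x(v)+\eps h_\eps$ and $\eps u$, where $h_\eps\to h$. The lower limit in (c) is then at least $\sup_u(\langle u,h\rangle-\frac12\langle Au,u\rangle)=Q(h)$. If $h=Au$, then $h_\eps=(x(v+\eps u)-x(v))/\eps$ tends to $h$ by (a), and the equality case gives the limit $Q(h)$.
\end{proof}

\begin{theorem}\label{generic}
If $L$ is invertible, almost every bounded density is regular.
\end{theorem}

\begin{proof}
\emph{Step 1: perturbations of the density which act linearly on $V$.}
Divide $K$ into finitely many closed cubes $K_a$ of diameter at most $\delta/8$. Choose smooth functions $\psi_a$ of integral one, with compact support in the interior of $K_a$. Let $\mathcal W$ consist of the functions
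\[
w=\sum_a\langle t_a,\nabla\psi_a\rangle,\qquad t_a\in\R^d.
\]
The vectors $t_a$ are linear coordinates on $\mathcal W$. Fix a bounded density $f$. Cover $D$ by finitely many open balls $B(x^0,\delta/8)$ with $x^0\in D$, fix one of them, and put $U=D\cap\bar B(x^0,\delta/8)$.

For $i\in I$, let $K_{a(i)}$ contain $x_i^0$; these cubes are distinct. If $x\in U$, all points of $K_{a(i)}$ are within $\delta/4$ of $x_i$, so $K_{a(i)}\subset C_i(x)$. Integration by parts gives
\[
\int g_x\langle t,\nabla\psi_{a(i)}\rangle
=\sum_j\Lambda(i-j)\int\langle t,x_j-\omega\rangle\psi_{a(i)}(\omega)\,d\omega .
\]
Let $w'$ be the part of $w$ carried by the other cubes, and let $F=V_{f+w'}$ on $U$. Up to a term independent of $x$,
\[
V_{f+w}(x)=F(x)-\langle v,x\rangle\quad(x\in U),\qquad
v_j=-\sum_i\Lambda(i-j)\,t_{a(i)} .
\]
Since $L$ is invertible, $(w',v)$ is another linear system of coordinates on $\mathcal W$. Fix $w'$. By Lemma \ref{tilt}, for almost every $v$ the function $V_{f+w}$ has a single minimizer $x(v)$ on $U$, and (R1) and (R2) hold there relative to $U$, with $T$ the range of $A$.

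\emph{Step 2: a bisector which moves avoids the singular points of $f$.}
Let $\mathcal N$ be the Borel null set of points which are not Lebesgue points of $f$. It is the same for $f+w$, because $w$ is continuous. Fix $i\ne k$ and let $\nu=\nu_{ik}(x^0)$. For $x\in\bar B(x^0,\delta/8)$ we have $\langle x_k-x_i,\nu\rangle>0$. So for $y\in\nu^\perp$ the line $y+\R\nu$ meets $M_{ik}(x)$ at a single point $z(x,y)=y+\theta(x,y)\nu$, and $\theta$ is smooth. Differentiating the equation of the bisector gives
\[
\partial_x\theta(x,y)\,h=\frac{\ell_{ik}(h,z(x,y))}{\langle\nu_{ik}(x),\nu\rangle}.
\]
By Lemma \ref{tilt}(a), the function $v\mapsto\theta(x(v),y)$ is differentiable almost everywhere, and its differential is a positive multiple of $u\mapsto\ell_{ik}(Au,z(x(v),y))$.

We use the following fact \cite{SV}: if a real function of one variable has a derivative at each point of a set whose image is null, then the derivative vanishes almost everywhere on that set. For almost every $y$, the set $\{s:y+s\nu\in\mathcal N\}$ is null. For such $y$, apply the fact on the lines parallel to each coordinate axis of $v$. It shows that, for almost every $v$,
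\begin{equation}\label{alternative}
z(x(v),y)\in\mathcal N\quad\Longrightarrow\quad
\ell_{ik}(h,z(x(v),y))=0\ \text{ for all }h\in T.
\end{equation}
By Fubini's theorem, for almost every $v$ this implication holds for almost every $y$. Now $\ell_{ik}(h,\cdot)$ is affine on $M_{ik}$. Unless it vanishes identically for all $h\in T$, the conclusion of (\ref{alternative}) holds only on a $\sigma$-null set, and then $\sigma(M_{ik}\cap\mathcal N)=0$. This is (R3).

\emph{Step 3: conclusion.}
The function $\varphi$ in the proof of Lemma \ref{tilt} is jointly continuous in $(w',v)$. The set where it has a second order expansion in $v$ is therefore Borel, and on this set $x(v)$ and $A$ are Borel functions, being limits of difference quotients. This justifies the uses of Fubini's theorem above and allows us to integrate over $w'$. Hence, for almost every $w\in\mathcal W$, the conclusions of Steps 1 and 2 hold for all the balls of the cover.

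A minimizer of $V_{f+w}$ on $D$ lies in one of the open balls, so it is the point $x(v)$ of that ball. There are thus finitely many minimizers. At each of them $U$ is a neighborhood in $D$, so (R1)--(R3) hold relative to $D$.
\end{proof}

Some hypothesis on $L$ is needed. If $d=|I|=2$ and $\Lambda\equiv1$, then $V(x)=\frac12\sum_j\|x_j-\E\omega_1\|^2$ up to a constant. For small $\delta$ and every density near the uniform one, the minimizers on $D_I^\delta$ form a circle.

\subsection{Rate of convergence}

\begin{theorem}\label{rate}
Let $f$ be regular; when $L$ is invertible, this covers almost every bounded density. Then $\sup_{x\in\bar\chi_n^\beta}\dist(x,\bar\chi)^2\le C\mathcal E_n$ and, for all $n\ge1$ and $t>0$,
\begin{equation}\label{tail}
\Prob\Big(\mathcal E_m>\max\big(t,2/\beta(m)\big)\text{ for some }m\in[n,2n]\Big)\le C\exp(-cnt^{3/2}).
\end{equation}
In particular, if $\beta(n)\ge n^{2/3}$, then
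\[
\E\,\mathcal E_n\le Cn^{-2/3},\qquad \E\sup_{x\in\bar\chi_n^\beta}\dist(x,\bar\chi)\le Cn^{-1/3},
\]
and almost surely $\sup_{x\in\bar\chi_n^\beta}\dist(x,\bar\chi)=O\big((\log\log n/n)^{1/3}\big)$.
\end{theorem}

\begin{proof}
By (R1), continuity and compactness, $V-V^*\ge\kappa\dist(\cdot,\bar\chi)^2$ on $D$ for some $\kappa>0$. This is the first assertion. We prove (\ref{tail}) by the usual peeling argument. We may assume $nt^{3/2}\ge C_1$ with $C_1$ large, since otherwise it suffices to increase $C$.

Fix $x^*\in\bar\chi$ and $t\le s\le\max_DV$. Let $S_m$ be the supremum of $m|(P_m-P)(g_x-g_{x^*})|$ over a countable dense subset of $\{x\in D:\kappa\|x-x^*\|^2\le2s\}$. The supremum over the whole set is at most $S_m+C$ almost surely. Indeed, $g_y(\omega)\to g_x(\omega)$ as $y\to x$ unless $\omega$ lies on a bisector of $x$, and almost surely no hyperplane contains more than $d$ observations.

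By Lemma \ref{envelope} this class has a bounded envelope $G$ with $PG^2\le C\sqrt s$. For $m\le2n$, (\ref{maximal}) gives $\E S_m\le C\sqrt n\,s^{1/4}\le ns/24$. Talagrand's inequality (see \cite{Bousquet}) states that
\[
\Prob(S_m>2\E S_m+y)\le\exp\Big(-c\min\Big(\frac{y^2}{mPG^2},\frac y{\|G\|_\infty}\Big)\Big).
\]
Taking $y=ns/12$, and recalling that $s$ is bounded, we get $\Prob(S_{2n}>ns/6)\le\exp(-cns^{3/2})$. Also $\Prob(S_m>ns/6)\le1/4$ for $m\le2n$ by Markov's inequality. Ottaviani's inequality \cite[Proposition A.1.1]{VW} now yields
\begin{equation}\label{shell}
\Prob\Big(\max_{m\le2n}S_m>ns/3\Big)\le\tfrac43\exp(-cns^{3/2}).
\end{equation}

On the event in (\ref{tail}), some $x\in\bar\chi_m^\beta$ has an excess $V(x)-V^*$ which is larger than $2/\beta(m)$ and belongs to $(s,2s]$, where $s=2^jt$ and $j\ge0$. If $x^*$ is a nearest minimizer, then $\kappa\|x-x^*\|^2\le2s$ and
\[
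(P-P_m)(g_x-g_{x^*})>V(x)-V^*-1/\beta(m)>s/2.
\]
Hence $S_m>ms/2-C\ge ns/3$, if $C_1$ is large enough. Summing (\ref{shell}) over $j$ and $x^*$ proves (\ref{tail}).

The bounds in expectation follow by integration. The almost sure bound follows from the Borel--Cantelli lemma along $n=2^j$, with $t=C(\log\log n/n)^{2/3}$.
\end{proof}

\section{Limit law and optimality of the rate}

The exponent $1/3$ comes from the observations which change cell. We isolate their contribution, derive the limit law from it, and then use it again for lower bounds.

\subsection{Expansion of $g_x$}

Fix $x\in D_I^\delta$. For $h\in(\R^d)^I$, let $b_h(\omega)=\sum_j\Lambda(i-j)\langle x_j-\omega,h_j\rangle$ on $C_i(x)$, and
\[
\Delta_h(\omega)=\sum_{i<k}\one_{F_{ik}}(z)\,J_{ik}(z)\big(\one\{s<\ell_{ik}(h,z)\}-\one\{s<0\}\big),
\]
where, in the term $(i,k)$, we write $\omega=z+s\nu_{ik}$ with $z\in M_{ik}$.

\begin{lemma}\label{expansion}
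As $h\to0$, the function $\one_K(g_{x+h}-g_x-b_h)-\Delta_h$ is uniformly bounded and has norm $O(\|h\|^2)$ in $L^1(\R^d)$. Outside a set of volume $O(\|h\|^2)$, at most one term of $\Delta_h$ is nonzero.
\end{lemma}

\begin{proof}
All these functions are bounded and vanish outside a fixed bounded set, to which we restrict $\omega$. For $\omega=z+s\nu_{ik}$,
\[
\frac{\|\omega-x_i-h_i\|^2-\|\omega-x_k-h_k\|^2}{2\|x_k-x_i\|}=s-\ell_{ik}(h,z)+O(|s|\,\|h\|+\|h\|^2).
\]
Take $\eta=C\|h\|$ with $C$ large, so that $|\ell_{ik}|\le\eta$ and the left side has the sign of $s$ when $|s|>\eta$. When $|s|\le\eta$, it has the sign of $s-\ell_{ik}(h,z)$ outside a set of volume $O(\|h\|^2)$. Discard these sets.

Let $\mathcal H$ be the family of the bisectors and of the hyperplanes bounding $K$. No bisector bounds $K$, since it strictly separates two points of $K$. Discard also the points within $2\eta$ of two distinct members of $\mathcal H$. Their volume is $O(\|h\|^2)$.

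A remaining point at distance more than $\eta$ from every bisector keeps its cell. There $\Delta_h=0$ and the error is $O(\|h\|^2)$. Consider next a remaining point $\omega$ within $\eta$ of a bisector $M$, and its projection $z$ on $M$. These two points lie strictly on the same side of each other member of $\mathcal H$. In particular both are in $K$, or both are outside $K$ and the error is zero. In the first case, a tie at $z$ can only occur between centroids which are mirror images in $M$. So $z$ has one or two nearest centroids.

If it has one, then $\omega$ keeps its cell and all terms of $\Delta_h(\omega)$ vanish. If it has two, say $x_i$ and $x_k$ with $i<k$, then $F_{ik}$ is the only face containing $z$. For both $x$ and $x+h$, the cell of $\omega$ is decided by the comparison between $i$ and $k$, and so $g_{x+h}(\omega)-g_x(\omega)=\Delta_h(\omega)+O(\|h\|)$. In both cases the error is $O(\|h\|)$, on a set of volume $O(\|h\|)$.
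\end{proof}

Consequently, for every bounded function $\phi$ on $K$,
\begin{equation}\label{integrated}
\begin{split}
V_\phi(x+h)-V_\phi(x)={}&\int b_h\phi+\sum_{i<k}\int_{F_{ik}}J_{ik}(z)\int_0^{\ell_{ik}(h,z)}\phi(z+s\nu_{ik})\,ds\,d\sigma(z)\\
&+O(\|\phi\|_\infty\|h\|^2).
\end{split}
\end{equation}
For continuous $\phi$, this gives the gradient which Rynkiewicz \cite{Ryn} derived from a lemma of Fort and Pag\`es \cite{FP}.

\subsection{Limit law}

The symmetries of the grid usually produce several optimal maps, so we state the limit near each of them. For $x^*\in\bar\chi$, let $D(x^*)$ be the intersection of $D$ with a closed ball centered at $x^*$ which contains no other point of $\bar\chi$. Using the faces of $x^*$, define the seminorm
\[
\Gamma(h)=\sum_{i<k}\int_{F_{ik}}J_{ik}(z)^2\,|\ell_{ik}(h,z)|\,f(z)\,d\sigma(z).
\]
The proof below follows the scheme of Kim and Pollard \cite{KP}. Epi-convergence replaces the Taylor expansion, as in Geyer's treatment of constraints \cite{Geyer}.

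\begin{theorem}\label{limit}
Let $f$ be regular; when $L$ is invertible, this covers almost every bounded density. Let $x^*\in\bar\chi$, with $T$ and $Q$ as in (R2). There is a continuous centered Gaussian process $Z$ on $T$ with
\[
Z(0)=0,\qquad \E(Z(h)-Z(h'))^2=\Gamma(h-h'),
\]
and $Q+Z$ has almost surely a unique minimizer $\xi$ on $T$. If $x^n\in D(x^*)$ are measurable maps with $V_n(x^n)\le\inf_{D(x^*)}V_n+o(n^{-2/3})$, for a deterministic tolerance, then
\[
\Big(n^{1/3}(x^n-x^*),\ n^{2/3}\big(V(x^n)-V^*\big)\Big)\longrightarrow\big(\xi,Q(\xi)\big)\quad\text{in law}.
\]
If $\Gamma$ vanishes on $T$, then $\xi=0$. Otherwise $\xi\neq0$ almost surely.
\end{theorem}

\begin{proof}
Put $\eps=n^{-1/3}$, $\phi_{n,h}=\eps^{-1/2}(g_{x^*+\eps h}-g_{x^*})$ and $Z_n(h)=\sqrt n(P_n-P)\phi_{n,h}$. For $x^*+\eps h\in D$,
\[
n^{2/3}\big(V_n(x^*+\eps h)-V_n(x^*)\big)=Q_\eps(h)+Z_n(h).
\]

\emph{Step 1: the covariance.}
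Let $M$ be a hyperplane with normal $\nu$, $\sigma$-almost all of whose points are Lebesgue points of $f$. We claim that for every $a>0$,
\begin{equation}\label{slab}
\int_{-a}^a\int_M|f(z+\eps s\nu)-f(z)|\,d\sigma(z)\,ds\longrightarrow0 .
\end{equation}
Let $y$ belong to the unit ball of $\nu^\perp$. After translating $z$ by $\eps y$, the inner integral is at most
\[
\int_M|f(z+\eps(y+s\nu))-f(z)|\,d\sigma(z)+\int_M|f(z+\eps y)-f(z)|\,d\sigma(z).
\]
Average over $y$ and $s$. The first term tends to zero by the Lebesgue point property and dominated convergence. The second does so by continuity of translations in $L^1(\sigma)$. This proves (\ref{slab}).

Both $b_{\eps h}$ and the remainder in Lemma \ref{expansion} have norm $O(\eps)$ in $L^2(P)$, and products of distinct terms of $\Delta$ have integral $O(\eps^2)$. So, for $h,h'\in T$,
\[
P(\phi_{n,h}-\phi_{n,h'})^2=\sum_{i<k}\int_{F_{ik}}J_{ik}^2\,\Big|\int_{\ell_{ik}(h',z)}^{\ell_{ik}(h,z)}f(z+\eps s\nu_{ik})\,ds\Big|\,d\sigma(z)+o(1).
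\]
By (R3), each term either vanishes or is covered by (\ref{slab}). The limit is $\Gamma(h-h')$. Moreover $P\phi_{n,h}=O(\sqrt\eps)$ by Lemma \ref{envelope}.

\emph{Step 2: the process.}
Let $h,h'$ range over a ball of the whole space $(\R^d)^I$. By Lemma \ref{envelope}, $P(\phi_{n,h}-\phi_{n,h'})^2\le C\|h-h'\|$, and the $\phi_{n,h}$ have an envelope $G_n\le Cn^{1/6}$ with $PG_n^2\le C$. Their VC index is bounded in $n$. The equicontinuity, Lindeberg and entropy conditions of the central limit theorem for classes changing with $n$ \cite[Theorem 2.11.22]{VW} are therefore satisfied. By the Arzel\`a--Ascoli theorem, each subsequence has a further subsequence along which the covariances converge on the whole space. Along it, $Z_n$ converges in law, uniformly on compact sets, to a continuous centered Gaussian process $Z$. By Step 1 the restriction of $Z$ to $T$ has the stated law.

\emph{Step 3: the minimizer.}
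Theorem \ref{rate}, applied to $D(x^*)$, shows that $h_n=n^{1/3}(x^n-x^*)$ is tight. Passing to a further subsequence and using the almost sure representation theorem \cite[Theorem 1.10.4]{VW}, we may suppose that $(h_n,Z_n)\to(h,Z)$ almost surely. For $u\in T$, take $u_n\to u$ with $Q_\eps(u_n)\to Q(u)$. Then
\[
Q_\eps(h_n)+Z_n(h_n)\le Q_\eps(u_n)+Z_n(u_n)+o(1),
\]
and (R2) gives
\[
Q(h)\le\liminf Q_\eps(h_n)\le\limsup Q_\eps(h_n)\le Q(u)+Z(u)-Z(h).
\]
Thus $h$ belongs to $T$ and minimizes $Q+Z$ there. The choice $u=h$ shows that $Q_\eps(h_n)\to Q(h)$.

For uniqueness, let $T_0$ be the subspace of $T$ on which $\Gamma$ vanishes, and let $T_1$ be its $Q$-orthogonal complement in $T$. For $u_0\in T_0$ and $u_1\in T_1$ we have $(Q+Z)(u_0+u_1)=Q(u_0)+(Q+Z)(u_1)$. So all minimizers lie in $T_1$. On $T_1$ the increments of $Z$ between distinct points have positive variance. A continuous Gaussian process with this property, on a $\sigma$-compact metric space, almost surely has at most one minimizer \cite[Lemma 2.6]{KP}. All subsequential limits therefore have the law of $(\xi,Q(\xi))$.

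If $T_0=T$, then $\xi=0$. If $\Gamma(u)>0$ for some $u\in T$, then $s\mapsto Z(su)$ is a nonzero multiple of a Brownian motion. Almost surely $s^2Q(u)+Z(su)<0$ for some small $s$, and so $\xi\ne0$.
\end{proof}

The theorem also describes the global almost minimizers. Let $x^n\in\bar\chi_n^\beta$ be measurable, with $n^{2/3}/\beta(n)\to0$. Almost surely $x^n$ belongs to one of the sets $D(x^*)$ for each large $n$. When it belongs to $D(x^*)$, it almost minimizes $V_n$ there, so it agrees with a sequence to which the theorem applies. In particular, if $\xi\ne0$ at every $x^*$, then
\[
\lim_{\eta\downarrow0}\ \limsup_n\ \Prob\big(n^{1/3}\dist(x^n,\bar\chi)\le\eta\big)=0,
\]
and the orders $n^{-1/3}$ and $n^{-2/3}$ of Theorem \ref{rate} are exact.

\subsection{Lower bounds}

An estimator is any sequence of measurable functions $\hat x^n$ of the first $n$ observations, with values in $D$. Its risk at the density $f$ is $R_n(f)=\E_fV_f(\hat x^n)-V_f^*$. We use Le Cam's two point method in the following form: if $f>0$ on $K$, $\int w=0$ and $|w|\le f/2$, then
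\begin{equation}\label{lecam}
R_n(f+w)+R_n(f-w)\ge\tfrac12\,e^{-8n\int w^2/f}\,\big(2V_f^*-V_{f+w}^*-V_{f-w}^*\big).
\end{equation}
Indeed, $V_{f+w}+V_{f-w}=2V_f$, so the two excess distortions of any map add up to at least the last factor. The Kullback divergence between the two laws of the sample is at most $n\int4w^2/(f-w)\le8n\int w^2/f$. Finally, the minimum of two densities with divergence $k$ has integral at least $e^{-k}/2$ \cite[Lemma 2.6]{Tsybakov}.

\begin{theorem}\label{lower}
Let $f$ be Lipschitz and positive on $K$, and let $x^*\in\bar\chi$ be interior to $D$. Suppose that some $J_{ik}$ is nonzero on a subset of $F_{ik}$ of positive measure. This last condition is automatic if $d\ge2$ and the row sums of $L$ are not all equal.
\begin{itemize}
\item[(i)] If $f$ is regular, then $T=(\R^d)^I$ and $\xi\ne0$ almost surely.
\item[(ii)] For every $\eta>0$ there are $c>0$ and $\eta$-Lipschitz functions $w_n$, tending uniformly to zero, such that for all large $n$ the functions $f\pm w_n$ are densities and every estimator satisfies
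\[
R_n(f+w_n)+R_n(f-w_n)\ge cn^{-2/3}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
A generic segment in $K$ joining the interiors of two cells crosses only faces of positive measure. So, if the row sums are not all equal, some such face $F_{ik}$ separates two units with different row sums. The quadratic part of $J_{ik}$ is then a nonzero multiple of $\|z\|^2$. If $d\ge2$, it follows that $J_{ik}\ne0$ almost everywhere on $M_{ik}$.

(i) Apply (\ref{integrated}) with $\phi=f$. The points of a face within $C\|h\|$ of the boundary of $K$ have measure $O(\|h\|)$, and at the other points $f(z+s\nu_{ik})=f(z)+O(\|h\|)$. Hence $V(x^*+h)-V(x^*)$ is a linear form plus $O(\|h\|^2)$. The linear form vanishes at an interior minimum, so
\begin{equation}\label{upper}
V(x^*+h)-V^*\le C\|h\|^2\qquad\text{for small }h.
\end{equation}
By (R2), $Q$ is finite everywhere. Take the face $F_{ik}$ of the hypothesis, and let all the components of $\bar h$ equal $\nu=\nu_{ik}$. Then $\ell_{ik}(\bar h,\cdot)=1$, so $\Gamma(\bar h)>0$ and Theorem \ref{limit} applies.

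(ii) Choose a small closed ball of $M_{ik}$ (a point if $d=1$) contained in $F_{ik}\cap(0,1)^d$, which meets no other face and on which $J_{ik}$ has a constant nonzero sign. Let $\zeta\ge0$ be a nonzero smooth function on $M_{ik}$ supported in this ball. Let $\psi$ be a smooth function on $\R$ with compact support and zero integral, equal to $-\sign J_{ik}$ on $[0,1]$. With $\eps=n^{-1/3}$, put
\[
w_n(z+s\nu)=\eps\,\zeta(z)\,\psi(s/\eps).
\]
After multiplying $\zeta$ by a small constant, $w_n$ is $\eta$-Lipschitz. Also $\int w_n=0$, $\|w_n\|_\infty=O(\eps)$, $\int|w_n|=O(\eps^2)$ and $n\int w_n^2/f=O(1)$.

Let $x'=x^*+\tau\eps\bar h$, with $0<\tau\le1$. For large $n$ we have $x'\in D$, and (\ref{integrated}) gives
\[
V_{w_n}(x')-V_{w_n}(x^*)=-\tau\eps^2\int|J_{ik}|\,\zeta\,d\sigma+O(\eps^3).
\]
Together with (\ref{upper}), whose proof did not use regularity, this yields
\[
2V_f^*-V_{f+w_n}^*-V_{f-w_n}^*\ge2V_f^*-V_{f+w_n}(x')-V_{f-w_n}(x^*)\ge(c\tau-C\tau^2)\eps^2-O(\eps^3).
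\]
Fix $\tau$ small and apply (\ref{lecam}).
\end{proof}

These hypotheses are met in every dimension $d\ge2$. A Gaussian neighborhood on a rectangular grid with a side of at least three units has unequal row sums. If it is narrow, $V$ is uniformly close to the $k$-means criterion. The minimizers of that continuous criterion have distinct centroids, each the barycenter of its cell \cite[Theorem 4.1]{GL} and hence in $(0,1)^d$. So, given a positive Lipschitz $f$, all minimizers of $V$ on $D_I^\delta$ are interior once $\delta$ and the width are small. This persists under small perturbations of $f$, and Theorem \ref{generic} provides regular ones.

\subsection{Example: the string with three centroids}

Take $d=1$, $I=\{1,2,3\}$, $\Lambda(k)=\one_{|k|\le1}$ and $D=D_I^\delta$ with $\delta\le1/6$. Here $\det L=-1$. For an increasing string $x_1<x_2<x_3$, the faces are the points $a=(x_1+x_2)/2$ and $b=(x_2+x_3)/2$, and
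\[
J_{12}=-\tfrac12(x_3-a)^2<0,\qquad J_{23}=\tfrac12(b-x_1)^2>0.
\]

\subsubsection{The uniform density}

For $f=1$ and an increasing string,
\[
6V(x)=x_1^3+(b-x_1)^3+x_2^3+(1-x_2)^3+(x_3-a)^3+(1-x_3)^3 .
\]
This sum of cubes of nonnegative affine forms is strictly convex. Its gradient vanishes at
\[
x^*=\big(\alpha,\tfrac12,1-\alpha\big),\qquad \gamma=\frac3{4+3\sqrt6},\qquad \alpha=\gamma\sqrt{3/2}\approx0.3238,
\]
where $b-x_1=x_3-a=\gamma$ and $2V(x^*)=\frac1{12}+\frac{\gamma^2}2<\frac1{12}+0.035$.

A string which is not monotone satisfies, up to symmetry, $x_2<x_1<x_3$. Then
\[
2V(x)-\tfrac1{12}\ge(x_2-\tfrac12)^2+\tfrac13(1-x_3)^3+\int_0^{x_2}(x_3-\omega)^2d\omega>0.036.
\]
For the last inequality, use the first term if $x_2\le0.31$, the second if $x_3\le\frac12$, and the third otherwise. So $\bar\chi$ consists of $x^*$ and its reversal, and both are interior. At $x^*$,
\[
2Q(h)=\alpha(h_1^2+h_3^2)+h_2^2+\gamma\Big(\frac{h_2+h_3}2-h_1\Big)^2+\gamma\Big(h_3-\frac{h_1+h_2}2\Big)^2
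\]
is positive definite, and the uniform density is regular. The limit in Theorem \ref{limit} is
\[
\xi=\arg\min_{h\in\R^3}\Big\{Q(h)+\frac{\gamma^2}2\,W_1\Big(\frac{h_1+h_2}2\Big)+\frac{\gamma^2}2\,W_2\Big(\frac{h_2+h_3}2\Big)\Big\},
\]
where $W_1,W_2$ are independent two sided standard Brownian motions. The rate is exactly $n^{-1/3}$.

The simulations of \cite{Ryn} found the empirical minimum at a discontinuity of $V_n$, and this can be proved for large $n$. Between its jumps, $V_n$ has partial derivative $P_n[(x_1-\omega)\one_{\omega\le b}]$ in $x_1$. Almost surely this converges uniformly to $b(x_1-b/2)$, which is positive at $x^*$ because $\alpha>\gamma$. So for large $n$ it exceeds some $c>0$ on a fixed neighborhood of $x^*$. Decreasing $x_1$ by $1/(c\beta(n))$ without meeting a jump would lower $V_n$ by at least $1/\beta(n)$, which is impossible from a point of $\bar\chi_n^\beta$. The reversed string is treated alike. Thus, almost surely for large $n$, every almost minimizer is within $C/\beta(n)$ of a discontinuity, however fast $\beta$ grows.

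\subsubsection{Exceptional densities}

The next result shows that the bound $n^{-1/2}$ of Proposition \ref{all} is the best one valid for every density, even if the constant may depend on the density.

\begin{proposition}\label{bad}
For this string, consider any estimator and any positive sequence $r_n=o(n^{-1/2})$. There are continuous densities $f$, arbitrarily close to $1$ in the uniform norm, such that $\limsup_nR_n(f)/r_n=\infty$.
\end{proposition}

\begin{proof}
Let $\mathcal B$ be a small open ball around $1$ in the complete space of continuous functions on $[0,1]$ with integral one. For $f\in\mathcal B$ we have $f\ge1/2$, and the minimizers of $V_f$ are interior and close to $x^*$ or to its reversal. Reversal preserves $V_f$, so we consider increasing minimizers only.

Suppose that $R_n(f)=O(r_n)$ for every $f\in\mathcal B$. Each $R_n$ is continuous in $f$. By Baire's theorem there are an open ball $\mathcal B'\subset\mathcal B$ and a constant $C$ such that $R_n\le Cr_n$ on $\mathcal B'$ for all $n$.

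Let $f\in\mathcal B'$, let $x,y$ be increasing minimizers of $V_f$, and let $w$ be continuous with zero integral. Apply (\ref{lecam}) to $w/\sqrt n$. Its last factor is at least $n^{-1/2}\int(g_y-g_x)w$. Since $r_n=o(n^{-1/2})$, this integral is nonpositive. As $w$ is arbitrary, $g_y-g_x$ is constant almost everywhere, so $g_x$ and $g_y$ jump at the same points. The first face $a(f)$ of an increasing minimizer is therefore well defined on $\mathcal B'$. It is continuous in $f$, since $D$ is compact and limits of minimizers are minimizers.

For $a_0\in(0,1)$, let $w_{a_0}$ be the function $\sign(\omega-a_0)|\omega-a_0|^{1/2}$ minus its mean. We claim that
\begin{equation}\label{barrier}
a(f+\tau w_{a_0})\ne a_0\qquad\text{if $f$ is Lipschitz, $\tau>0$ and $f+\tau w_{a_0}\in\mathcal B'$.}
\end{equation}
Otherwise put $\phi=f+\tau w_{a_0}$, let $x$ be an increasing minimizer of $V_\phi$, and let $\bar h=(1,1,1)$. By (\ref{integrated}),
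\[
V_\phi(x+\eps\bar h)+V_\phi(x-\eps\bar h)-2V_\phi(x)=\tfrac43\,\tau J_{12}\,\eps^{3/2}+O(\eps^2).
\]
This is negative for small $\eps$, which is impossible at an interior minimum.

Take a Lipschitz $f_0\in\mathcal B'$. By (\ref{barrier}) with $a_0=a(f_0)$, the function $a$ is not constant on $\mathcal B'$. By continuity there is a Lipschitz $f_1\in\mathcal B'$ with $a(f_1)\ne a(f_0)$. Now choose $a_0$ strictly between these two values. For small $\tau>0$, the segment from $f_0+\tau w_{a_0}$ to $f_1+\tau w_{a_0}$ lies in $\mathcal B'$, and $a-a_0$ has opposite signs at its ends. So $a=a_0$ somewhere on the segment, contradicting (\ref{barrier}).
\end{proof}

\section{Conclusion}

For an invertible neighborhood matrix and almost every bounded density, the consistency theorem of \cite{Ryn} sharpens to a rate $n^{-1/3}$ and a limit law. For a positive Lipschitz regular density whose optimal maps are interior and have jumps, this rate is exact. Neighbors thus make the estimation slower than it is for $k$-means under Pollard's conditions. The example shows that a negligible set of densities has to be excluded, whichever estimator is used.

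Two cases are not settled here. When $L$ is singular, Theorems \ref{rate} and \ref{limit} hold for regular densities, but we have not determined when such densities are prevalent. When the centroids are allowed to merge, we have only the consistency and the $n^{-1/2}$ bound of Proposition \ref{all}.

\begin{thebibliography}{99}
\bibitem{AZ} R. M. Anderson, W. R. Zame, Genericity with infinitely many parameters, Adv. Theor. Econ. 1 (2001).
\bibitem{BDL} J. Bolte, A. Daniilidis, A. S. Lewis, Generic optimality conditions for semialgebraic convex programs, Math. Oper. Res. 36 (2011), 55--70.
\bibitem{Bousquet} O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, C. R. Math. Acad. Sci. Paris 334 (2002), 495--500.
\bibitem{BY} P. B\"uhlmann, B. Yu, Analyzing bagging, Ann. Statist. 30 (2002), 927--961.
\bibitem{FP} J.-C. Fort, G. Pag\`es, On the a.s. convergence of the Kohonen algorithm with a general neighborhood function, Ann. Appl. Probab. 5 (1995), 1177--1216.
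\bibitem{Geyer} C. J. Geyer, On the asymptotics of constrained M-estimation, Ann. Statist. 22 (1994), 1993--2010.
\bibitem{GL} S. Graf, H. Luschgy, Foundations of Quantization for Probability Distributions, Lecture Notes in Math. 1730, Springer, 2000.
\bibitem{HSY} B. R. Hunt, T. Sauer, J. A. Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, Bull. Amer. Math. Soc. 27 (1992), 217--238.
\bibitem{KP} J. Kim, D. Pollard, Cube root asymptotics, Ann. Statist. 18 (1990), 191--219.
\bibitem{Kohonen} T. Kohonen, Self-Organizing Maps, Springer, 1995.
\bibitem{Nguyen} H. D. Nguyen, J. Westerhout, X. Guo, On rates of convergence for sample average approximations without smoothness, arXiv:2604.25153.
\bibitem{Pollard81} D. Pollard, Strong consistency of $k$-means clustering, Ann. Statist. 9 (1981), 135--140.
\bibitem{Pollard82} D. Pollard, A central limit theorem for $k$-means clustering, Ann. Probab. 10 (1982), 919--926.
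\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, 1998.
\bibitem{Ryn} J. Rynkiewicz, Self Organizing Map algorithm and distortion measure, arXiv:0802.3150.
\bibitem{Ryn2} J. Rynkiewicz, Consistance d'un estimateur de minimum de variance \'etendue, arXiv:0802.3190.
\bibitem{SV} J. Serrin, D. E. Varberg, A general chain rule for derivatives and the change of variables formula for the Lebesgue integral, Amer. Math. Monthly 76 (1969), 514--520.
\bibitem{Tsybakov} A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
\bibitem{VW} A. W. van der Vaart, J. A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.
\bibitem{Villani} C. Villani, Optimal Transport: Old and New, Springer, 2009.
\bibitem{ZEI} I. Zekhnini, P. Escande, F. Iutzeler, Finite-sample concentration of the minimizers of nonconvex empirical risks, arXiv:2612.12755.
\end{thebibliography}

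\end{document}
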